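\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{prb}[theorem]{Problem}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\fs}{{\mathfrak s}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\poly}{{\mathrm{poly}}}
\newcommand{\odd}{{\mathrm{odd}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title[Recovering Gaussian Mixtures without Genericity]{The Shape of Every Equally Weighted Gaussian Mixture in $\RR^d$ is Characterized by the Distribution of the Distances between $d^{O(1)}$ Samples}
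\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a finite mixture of Gaussians on $\RR^d$, $d\ge2$, and draw $m$ independent samples from $\rho$. We ask how large $m$ must be for the joint distribution of their pairwise distances to determine $\rho$ up to a rigid motion, when nothing is assumed to be generic. We show that there is an absolute constant $C$ such that, if the weights of $\rho$ take at most $q$ distinct values, then $m=qd^C$ distinguishes $\rho$ from every finite Gaussian mixture of a different shape. The means, the covariance matrices and the number of components are arbitrary. At least $\max(d+1,q)$ samples are necessary in the worst case. The optimal number is therefore polynomial in $d$ for equal weights, and linear in $q$ for fixed $d$. We also show that every finite subset of $\RR^d$ is determined, up to any given group of affine maps, by the numbers of its $d^C$-tuples of each congruence type.
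\end{abstract}
\maketitle

\section{Introduction}

Boutin and Kemper \cite{BK} proved that the multiset of pairwise distances determines a generic point configuration up to a rigid motion. Boutin, King and Walther \cite{BKW} modeled a noisy configuration by a Gaussian mixture. They proved that a mixture of $k\ge d+2$ standard Gaussians in $\RR^d$ with generic means is determined, among such mixtures, by the distribution of the distance between two samples.

Genericity cannot be removed from these results, and it is explained in \cite{BKW} that the exceptional configurations make reconstruction ill-conditioned for their generic neighbors as well. One would like a representation that has no exceptions, and that allows each point its own noise covariance. A natural candidate is the joint distribution of the distances between $m$ samples, provided that $m$ can be kept small.

For noiseless points, this is the problem of reconstructing a set from its \emph{$m$-deck}, which counts its $m$-point subconfigurations up to congruence. The method of Alon, Caro, Krasikov and Roditty \cite{ACKR} gives values of $m$ that grow logarithmically with the number of points. Pebody, Radcliffe and Scott \cite{PRS} proved that $m=18$ suffices for all finite subsets of the plane, and raised the question of a bound depending only on $d$ for subsets of $\RR^d$. The same question arises for descriptors of molecules. There, correlations of low order are known to be incomplete \cite{Poz}, and the completeness theorem of \cite{MUM} allows correlations of all orders.

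This paper gives a bound that is \emph{polynomial in the dimension} and independent of the number of points. For point configurations this is Theorem \ref{thm-points}. For Gaussian mixtures it is Theorem \ref{thm-mix}: if the weights take at most $q$ distinct values, then $qd^C$ samples determine the shape among all finite Gaussian mixtures, for all means and covariances. The linear dependence on $q$ is optimal, and the dependence on $d$ is optimal up to the exponent $C$, which we do not compute.

The proof has three parts. Section \ref{sec-mix} removes the noise. Section \ref{sec-linear} finds polynomially many points of a configuration whose copies inside the configuration are few, modulo a finite abelian group. It measures matrices by their displacement at all places of a number field, a viewpoint we take from Breuillard \cite{Br}. We need polynomial constants, so in place of his height gap theorem we use a determinant estimate in the style of Bombieri and Pila \cite{BP}. Section \ref{sec-finite} treats the remaining finite group by reduction modulo $2$. Its use of Galois conjugation goes back to the work of Gr\"unbaum and Moore \cite{GM} and Pebody \cite{Peb} on abelian groups.

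\section{Problem Statement}

A \emph{Gaussian mixture} is a probability distribution
\[
\rho=\sum_{i=1}^k\pi_i\,\mathcal N(\mu_i,\Sigma_i)
\]
on $\RR^d$, where the pairs $(\mu_i,\Sigma_i)$ are distinct and the weights $\pi_i$ are positive. Let $x_1,\dots,x_m$ be independent samples from $\rho$. We write $r_m(\rho)$ for the joint distribution of the numbers $\|x_i-x_j\|^2$, $1\le i<j\le m$. Thus $r_2(\rho)$ is the distribution of distances studied in \cite{BKW}.

\begin{prb}
How large must $m$ be to guarantee that two Gaussian mixtures with $r_m(\rho)=r_m(\bar\rho)$ are related by an element of the Euclidean group $E(d)$?
\end{prb}

We also need a noiseless version. Let $G$ be a subgroup of $GL_n(\RR)$. A \emph{weighted configuration} is a nonzero function $f\colon\RR^n\to[0,\infty)$ of finite support. For a tuple $x=(x_1,\dots,x_j)$ of points, repetitions allowed, put
\[
D_f(x)=\sum_{y\in G\cdot x}f(y_1)\cdots f(y_j).
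\]
The \emph{$m$-deck} of $f$ is the restriction of $D_f$ to tuples of length at most $m$. Groups of affine maps of $\RR^d$ are included by taking $n=d+1$.

Throughout, $\poly$ denotes a positive quantity bounded by $(2n)^C$, where $n$ is the dimension under discussion. The letter $C$ denotes an absolute constant, which may change between occurrences.

\section{The Case of a Point Configuration}

\begin{theorem}\label{thm-points}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let $G$ be any subgroup of $GL_n(\RR)$, and let $f,f'$ be weighted configurations. Assume that $f$ takes at most $q$ nonzero values, and that $f$ and $f'$ have the same $m$-deck for some $m\ge qn^C$.

Then $f'=f\circ g$ for some $g\in G$.
\end{theorem}

\begin{proof}
Let $S,S'$ be the supports and let $w_1,\dots,w_q$ be the nonzero values of $f$. Put $p(t)=t\prod_l(t-w_l)$. The $(2q+2)$-deck determines $\sum_xp(f(x))^2=0$, so the nonzero values of $f'$ are also among the $w_l$. The indicator of $\{f=w_l\}$ is a polynomial in $f$ of degree $q$ without constant term, and the same polynomial serves for $f'$. We conclude:
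\begin{itemize}
\item[($\ast$)] Each orbit of tuples of length at most $m/q$ contains equally many tuples with a prescribed sequence of nonzero values of $f$ as with that sequence of values of $f'$.
\end{itemize}

The case $S=\{0\}$ is trivial. Otherwise, choose in $S$ a basis $x^0$ of its span $W$. By ($\ast$), the spans of $S$ and $S'$ have equal dimension, and after moving $f'$ we may assume that $x^0$ lies in $S'$. So $S'$ spans $W$. Replace $G$ by the group induced on $W$ by the stabilizer of $W$. This group acts freely on tuples that span $W$, and ($\ast$) remains true for such tuples.

Apply Proposition \ref{prop-linear} below to the finite set $A=\{g\in G: gx^0\subset S\}$. It provides a subset $T\subset A$. Let $y$ be the concatenation of the tuples $tx^0$, $t\in T$. Then $y$ has length $\poly$, and
\[
Y=\{g\in G: gy\subset S\}
\]
normalizes a finite abelian group $B\subset GL(W)$ and meets at most $2^\poly$ of its cosets. Let $\Gamma$ be the group generated by $Y$, and replace $B$ by $B\cap\Gamma$. The characters of $B$ occurring in $W\otimes\CC$ generate its character group and are permuted by $\Gamma$.

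Move $f'$ again so that $y\subset S'$. If $hy\subset S'$, then ($\ast$) applied to $(y,hy)$ gives $h\in Y^{-1}Y$. For $a=(x,l)$, with $x$ in the finite set $I=S'\cup Y^{-1}S$, define $v_a\colon G\to\{0,1\}$ by
\[
v_a(g)=1\iff gy\subset S\ \text{ and }\ f(gx)=w_l,
\]
and define $v'_a$ likewise from $f'$. All these functions are supported in $Y^{-1}Y\subset\Gamma$. By ($\ast$), the correlations
\[
\sum_{g\in\Gamma}v_{a_1}(gg_1)\cdots v_{a_j}(gg_j),\qquad g_i\in\Gamma,
\]
are the same for $v$ and $v'$ whenever $j(|y|+1)\le m/q$.

By Malcev's theorem, the finitely generated linear group $\Gamma$ has a finite quotient $H$ into which $B\cup Y^{-1}Y$ injects. Push $v$ and $v'$ forward to $H$. They remain $\{0,1\}$-valued, and their correlations on $H$ are sums of correlations on $\Gamma$. If $C$ is large enough, Proposition \ref{prop-finite} below shows that the two pushforwards are left translates of one another. Evaluating at the identity, we find $g_0\in Y$ with $v'_a(1)=v_a(g_0)$ for all $a$. Hence $f'(x)=f(g_0x)$ for $x\in I$. Both sides vanish outside $I$.
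\end{proof}

\begin{rmk}
The theorem applies in particular to orientation-preserving rigid motions, to similarities, and to the affine isometries of a symmetric bilinear form of any signature.
\end{rmk}

\section{The Case of a Mixture of Gaussians}\label{sec-mix}

\begin{theorem}\label{thm-mix}
There is an absolute constant $C$ with the following property. Let $d\ge2$, and let $\rho$ be a Gaussian mixture on $\RR^d$ whose weights take at most $q$ distinct values. Let $\bar\rho$ be any Gaussian mixture on $\RR^d$ with $r_m(\bar\rho)=r_m(\rho)$ for some $m\ge qd^C$.

Then $\rho$ and $\bar\rho$ are related by a rigid motion. The statement is false if $qd^C$ is replaced by an integer smaller than $\max(d+1,q)$.
\end{theorem}

\begin{proof}
The group $E(d)$ acts linearly on the triples $(1,\mu,\Sigma)$, which lie in a vector space of dimension $n=1+d+d(d+1)/2$. Assigning to each component its weight turns $\rho$ and $\bar\rho$ into weighted configurations $f$ and $\bar f$ in this space. By Lemma \ref{lem-noise} below, the pointwise powers $f^r$ and $\bar f^r$ have the same $\lfloor m/r\rfloor$-deck, where $r=O(d^2)$. Since $f^r$ takes at most $q$ nonzero values, Theorem \ref{thm-points} gives $\bar f^r=f^r\circ g$. Hence $\bar f=f\circ g$.

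For the lower bounds we use identity covariances. If $q\ge3$, put the means at the vertices of a regular $q$-gon, with weights $(2+\cos(2\pi j/q+\phi))/(2q)$. Then $r_m$ is a trigonometric polynomial in $\phi$ of degree at most $m$ and period $2\pi/q$. It is therefore constant when $m<q$, although the multiset of weights varies with $\phi$.

Next, let $S_\pm$ consist of the $d$ markers $10^ide_i$, $1\le i\le d$, and the vertices $\epsilon\in\{-1,1\}^d$ with $\prod\epsilon_i=\pm1$. Give all points equal weight. If a tuple in $S_+$ misses a marker, reflect it in the coordinate of the first missing marker. Otherwise leave it unchanged. For tuples of length at most $d$, this is a distance-preserving bijection onto the tuples in $S_-$. So the two mixtures have the same $r_d$. An isometry from $S_+$ to $S_-$ would fix each marker, as one sees from nearest-neighbor distances. The distances to the markers determine a vertex of the cube, so no such isometry exists.
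\end{proof}

\begin{lemma}\label{lem-noise}
Let $r=3d(d+1)/2+6$. If $r_{mr}(\rho)=r_{mr}(\bar\rho)$, then $f^r$ and $\bar f^r$ have the same $m$-deck.
\end{lemma}

\begin{proof}
It suffices to treat tuples of length exactly $m$. Divide $M=mr$ indices into $m$ blocks of size $r$. Let $\gamma=((\mu_j,\Sigma_j))_{j\le M}$ range over the $M$-tuples of components of the two mixtures, and put $c(\gamma)=\prod f(\gamma_j)-\prod\bar f(\gamma_j)$. Fix a tuple $\gamma^0$ that is constant on each block. We must show that the sum of $c(\gamma)$ over the tuples congruent to $\gamma^0$ is zero.

\emph{Separating the means.} Let $\Theta$ be a small symmetric $M\times M$ matrix with zero row sums. Then $\sum\Theta_{jl}\langle x_j,x_l\rangle$ is a linear function of the squared distances, and all small linear functions arise in this way. Write $\mu=(\mu_j)\in\RR^M\otimes\RR^d$ and $\Sigma=\operatorname{diag}(\Sigma_j)$, and identify $\Theta$ with $\Theta\otimes I$. Equality of the moment generating functions reads
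\[
\sum_\gamma c(\gamma)\det(I-\Theta\Sigma)^{-1/2}e^{R_\gamma(\Theta)/2}=0,
\qquad R_\gamma(\Theta)=\mu^T(I-\Theta\Sigma)^{-1}\Theta\mu .
\]
Exponentials of distinct rational functions vanishing at $0$ are linearly independent over the algebraic functions. (Divide a shortest relation by one of its terms and differentiate.) Therefore
\[
{\sum}'c(\gamma)\det(I-\Theta\Sigma)^{-1/2}=0,
\]
where the prime restricts the sum to $R_\gamma=R_{\gamma^0}$. This is a linear relation between the distance distributions of \emph{centered} Gaussian tuples. For $u_1,\dots,u_M\in\RR^d$ with sum zero, the Haar average over $g\in O(d)$ of $\exp(i\sum\langle gu_j,x_j\rangle)$ is a bounded function of the distances. Hence
\begin{equation}\label{eq-centered}
{\sum}'c(\gamma)\int_{O(d)}\exp\Big(-\frac12\sum_ju_j^Tg^T\Sigma_jgu_j\Big)\,dg=0 .
\end{equation}

\emph{Separating the covariances.} Split each block into triples $\tau$. Choose the $u_j$ generically, subject to having sum zero on each triple, and put
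\[
F_\gamma(g)=\Big(\sum_{j\in\tau}u_j^Tg^T\Sigma_jgu_j\Big)_\tau .
\]
Let $\nu_\gamma$ be the image of Haar measure under $F_\gamma$. The triples can be rescaled independently in \eqref{eq-centered}, so uniqueness of Laplace transforms gives $\sum'c(\gamma)\nu_\gamma=0$.

Let $L$ be the linear space of the vectors $(\sum_{j\in\tau}u_j^TS_{a(\tau)}u_j)_\tau$, where $S_1,\dots,S_m$ are symmetric matrices and $a(\tau)$ is the block of $\tau$. Any $d(d+1)/2$ coordinates from block $a$ determine $S_a$. Suppose that, for a fixed $g$, we have $F_\gamma(g)\in L$ for generic $u$. Set aside two triples of block $a$. The others determine $S_a$, and varying $u$ on these two triples shows that their six matrices $g^T\Sigma_jg$ all equal $S_a$. So $\Sigma_j$ is constant on blocks.

For every other $\gamma$, genericity ensures that $F_\gamma(g)\notin L$ at a chosen point of each component of $O(d)$. By analyticity, $\nu_\gamma(L)=0$. Now restrict the relation $\sum'c(\gamma)\nu_\gamma=0$ to $L$, and then to a single orbit of $O(d)$ on the tuples $(S_1,\dots,S_m)$. We find that $c$ sums to zero over those $\gamma$ for which $R_\gamma=R_{\gamma^0}$ and whose covariances are simultaneously $O(d)$-conjugate to those of $\gamma^0$.

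\emph{Identifying the tuples.} Every tuple congruent to $\gamma^0$ has these two properties. Conversely, let $\gamma$ have them. The linear term of $R_\gamma$ gives all distances between the means, so $\gamma$ is constant on blocks. Write $(\mu_a,\Sigma_a)$ for its value on block $a$.

For $1\le l\le 2d$, choose orthonormal vectors $w_1,\dots,w_l\in\RR^M$ of sum zero, with $w_i$ supported in a prescribed block $a_i$. Let $w_0,w_{l+1}$ have sum zero and be constant on blocks. For $\Theta=\sum_{i=0}^lt_i(w_iw_{i+1}^T+w_{i+1}w_i^T)$, the coefficient of $t_0\cdots t_l$ in $R_\gamma$ is
\[
2\Big(\sum_jw_{0,j}\mu_j\Big)^T\Sigma_{a_1}\cdots\Sigma_{a_l}\Big(\sum_jw_{l+1,j}\mu_j\Big).
\]
Thus the vectors obtained by applying words of length at most $d$ in the $\Sigma_a$ to the differences $\mu_b-\mu_{b'}$ have the same Gram matrix for $\gamma$ and $\gamma^0$. Words of length less than $d$ already span the invariant subspace generated by the differences. So there is an isometry between the two invariant subspaces that matches the differences and intertwines the covariances.

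Tuples of symmetric matrices define semisimple representations. By cancellation, the orthogonal complements of the two subspaces are isomorphic representations. The orthogonal factor in the polar decomposition of an isomorphism is again an isomorphism. Hence $\gamma$ is congruent to $\gamma^0$.
\end{proof}

\section{The Copies of a Subset of a Linear Group}\label{sec-linear}

Let $A$ be a nonempty finite subset of a group. For nonempty $T\subset A$, put
\[
A_T=\{g: gT\subset A\}.
\]
We call $A_T$ a \emph{$j$-derived set} of $A$ if $|T|\le j$. It contains $1$ and lies in a right translate of $A$. Since $(A_T)_{T'}=A_{T'T}$, a $j'$-derived set of a $j$-derived set is $jj'$-derived.

\begin{proposition}\label{prop-linear}
Every nonempty finite set $A\subset GL_n(\RR)$ has a $\poly$-derived set that normalizes a finite abelian group $B\subset GL_n(\RR)$ and meets at most $2^\poly$ cosets of $B$.
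\end{proposition}

\begin{proof}
Apply Lemma \ref{lem-ball} below to the symmetric space of positive definite matrices. After passing to a derived set and conjugating, we may assume that $1\in A\subset O(n)$.

We construct sets $1\in T\subset A$ and connected algebraic groups $L\subset GL_n(\CC)$ such that $A_T$ normalizes $L$ and meets at most $s$ cosets of $L$. Start with $T=\{1\}$, $L=GL_n(\CC)$ and $s=1$.

Suppose that $L$ is not solvable. Let $\fs$ be the Lie algebra of $L$ modulo its radical, and let $\pi$ be the natural map from the normalizer of $L$ to $\Aut(\fs)$. Let $\Gamma$ be generated by $A_T$. Apply Lemmas \ref{lem-thin} and \ref{lem-subgroup} below to $\bar A=\pi(A\cap\Gamma)$. They give a $\poly$-derived set $\bar A_{\bar T}$ that normalizes a connected group $\bar L$ of dimension less than $\dim\fs$ and meets at most $2^\poly$ of its cosets. Lift $\bar T$ to $T'\subset A\cap\Gamma$. Then $\pi(A_{T\cup T'})\subset\bar A_{\bar T}$.

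Replace $T$ by $T\cup T'$, and $L$ by the identity component of $L\cap\pi^{-1}(\bar L)$. The latter group has at most $2^n$ components, since $2^n$ bounds the order of the center of a connected semisimple group of rank at most $n$. So this step lowers $\dim L$, \emph{adds} $\poly$ elements to $T$, and multiplies $s$ by $2^\poly$. After at most $n^2$ steps, $L$ is solvable, $|T|\le\poly$ and $s\le2^\poly$.

Again let $\Gamma$ be generated by $A_T$. Its normal subgroup $\Gamma_0=\Gamma\cap L$ is triangularizable and unitary, hence diagonalizable. The weight spaces $V_1,\dots,V_l\subset\CC^n$ of $\Gamma_0$ are permuted by $\Gamma$. Choose generators $\omega_i$ of their top exterior powers, and write $g\omega_i=c_i(g)\omega_{g(i)}$. The numbers $c_i(g)$ lie in a finitely generated subgroup of $\CC^*$, which has a homomorphism $\tau$ to $\RR$ with finite kernel. The formula
\[
(g\xi)_{g(i)}=\xi_i+\tau(c_i(g))
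\]
defines an isometric action of $\Gamma$ on $\RR^l$. By Lemma \ref{lem-ball}, an $(n+1)$-derived set of $A_T$ lies in the stabilizer $\Gamma_1$ of a point. The group $B=\Gamma_0\cap\Gamma_1$ is abelian and normal in $\Gamma_1$. It is finite because $\tau(c_i(b))=0$ for all $b\in B$ and all $i$. The derived set meets at most $s$ cosets of $B$.
\end{proof}

\begin{lemma}\label{lem-ball}
Let a group act isometrically on a complete, simply connected $N$-manifold of nonpositive curvature. Then every nonempty finite subset $A$ has an $(N+1)$-derived set that fixes a point.
\end{lemma}

\begin{proof}
Fix a point $o$. Let $c$ and $R$ be the center and radius of a smallest ball containing $Ao$. The case $R=0$ is clear. Otherwise, $0$ lies in the convex hull of the directions at $c$ towards the points of $Ao$ at distance $R$. By Carath\'eodory's theorem, a set $To$ of at most $N+1$ of these points has the same property. For $c'\ne c$, one of their directions makes an angle at least $\pi/2$ with the direction of $c'$. The corresponding point is farther than $R$ from $c'$. If $gT\subset A$, then all of $To$ is within distance $R$ of $g^{-1}c$. Hence $g^{-1}c=c$.
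\end{proof}

For the rest of this section, $\fs$ is a complex semisimple Lie algebra of dimension $n>0$, with a Chevalley basis $e_1,\dots,e_n$. We put $\cG=\Aut(\fs)\subset M_n(\CC)$, and $G$ is its identity component. Preserving the bracket and the Killing form are quadratic conditions. So, by B\'ezout's inequality, the degrees of the components of $\cG$ sum to at most $2^{n^2}$. We also use that a variety of degree $\delta$ is cut out by polynomials of degree at most $\delta$.

A set $Y\subset\cG$ is \emph{$D$-dense} in a component $U$ if every polynomial of degree at most $D$ that vanishes on $Y\cap U$ vanishes on $U$. It is \emph{$D$-thin} if it is $D$-dense in no component.

\begin{lemma}\label{lem-subgroup}
Let $Y\subset\cG$ be finite, nonempty and $2^\poly$-thin. Then $Y$ has a $\poly$-derived set that normalizes a connected algebraic subgroup of dimension less than $n$ and meets at most $2^\poly$ of its cosets.
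\end{lemma}

\begin{proof}
For each component $U$, multiply a polynomial witnessing thinness by one that vanishes on the other components but not on $U$. The sum $P$ of these products has degree $D\le2^\poly$. It vanishes on $Y$, but on no component.

Call the left translates of $\{P=0\}\cap\cG$ \emph{walls}. Define \emph{flats} recursively: the components of $\cG$ are flats, and so are the irreducible components of the intersection of a flat with a wall. Put $\delta=2^{n^2}D^n$. This number bounds the degree of a flat, and also the number of components in each such intersection.

Say that a flat $W$ is \emph{$\theta$-light} if some probability measure on $Y\cap W$ gives mass at most $\theta$ to every wall not containing $W$. Let $\eta=1/(4n)$. Choose the largest $j$ for which some flat $W$ of dimension $j$ is $3j\eta$-light. A minimal flat through a point of $Y$ is $0$-light, so $j$ exists. The wall $\{P=0\}$ shows that $j<n$.

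A family of $t$ polynomials of degree at most $D$ in $n^2$ variables has at most $(tD+1)^{n^2}$ zero patterns \cite{RBG}. So the walls have VC-dimension at most $\poly$. By \cite{VC}, there is a multiset $T\subset Y\cap W$ of size $\poly$ whose uniform measure shows that $W$ is $(3j+1)\eta$-light. Hence $gW$ is $(3j+1)\eta$-light for every $g\in Y_T$.

We count the $(3j+1)\eta$-light flats $W'$ of dimension $j$. Let $U$ be a flat of dimension greater than $j$ that meets $Y$. It is not $(3j+3)\eta$-light. By the minimax theorem, there is a random wall, never containing $U$, that contains each point of $Y\cap U$ with probability at least $(3j+3)\eta$. If $W'\subset U$, then averaging over the measure on $W'$ shows that this wall contains $W'$ with probability at least $2\eta$.

Start from a uniformly random component of $\cG$, and repeatedly pass to a uniformly random component of the intersection with the random wall. This process reaches any given $W'$ with probability at least $(2\eta/\delta)^{n+1}$. So there are at most $2^\poly$ flats $W'$.

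Thus $Y'=Y_T$ meets at most $2^\poly$ left cosets of the stabilizer $Z$ of $W$, and $\dim Z\le j<n$. Choose $T'\subset Y'$ with $|T'|\le n$ so that $Z'=\bigcap_{t\in T'}tZt^{-1}$ has the same identity component $L$ as $\bigcap_{y\in Y'}yZy^{-1}$. If $g\in Y'_{T'}$, then $gZ'g^{-1}\supset L$, so $g$ normalizes $L$. The cosets $gtZ$, $t\in T'$, determine $gZ'$, which leaves $2^\poly$ possibilities for it. Finally, $Z'$ is defined by equations of degree at most $\delta$, so it has at most $\delta^{n^2}$ components.
\end{proof}

To produce a thin derived set, we use the following spaces. Let $K$ be a totally imaginary number field and let $\Gamma\subset\cG(K)$ be finitely generated. For a place $v$, let $|\cdot|_v$ extend a standard absolute value of $\QQ$, and put $w_v=[K_v:\QQ_v]/[K:\QQ]$. The weights of the infinite places sum to $1$. From now on, $v$ ranges over a finite set of places that contains the infinite ones, and outside of which $\Gamma$ is integral. By the product formula,
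\begin{equation}\label{eq-product}
\sum_vw_v\log|\Delta|_v\ge0
\end{equation}
whenever $\Delta\neq0$ is an integer polynomial in entries of elements of $\Gamma$.

Let $\alpha_i$ be the weight of $e_i$, which is a root or zero. Each $\lambda$ in the real span of the coroots defines a norm on $\fs(K_v)$:
\[
|u|_\lambda=\max_ie^{\alpha_i(\lambda)}|u_i|_v\quad(v\text{ finite}),\qquad
|u|_\lambda=|\exp(\operatorname{ad}\lambda)u|\quad(v\text{ infinite}).
\]
Here $|\cdot|$ is the Hermitian norm invariant under the standard compact form, scaled so that the long root vectors of each simple factor have norm $1$. (In a simply laced factor, all roots count as long.) Each root vector is orthogonal to all other basis vectors.

The $G(K_v)$-translates of these norms form the Bruhat--Tits building or the symmetric space $X_v$ of $G(K_v)$. We use the following standard facts; see \cite{BT,MP} for finite $v$. The space $X_v$ is a proper CAT(0) space, and $\cG(K_v)$ acts on it isometrically. An element of $G(K_v)$ moves any ordered pair of points to a pair $|\cdot|_\lambda,|\cdot|_{\lambda'}$ with $\lambda-\lambda'$ dominant. The distance between these points is $(\sum_i\alpha_i(\lambda-\lambda')^2)^{1/2}$.

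For norms $x,y\in X_v$, let $\ell_v(x,y)$ be the sum, over the simple factors of $\fs$, of the supremum of $\log(x(u)/y(u))$ on that factor. This function is invariant and satisfies the triangle inequality. Moreover
\[
\dist_v/\sqrt n\le\ell_v\le\sqrt n\,\dist_v .
\]
On $X=\prod_vX_v$, we put $\dist=\sum w_v\dist_v$ and $\ell=\sum w_v\ell_v$.

\begin{lemma}\label{lem-thin}
Every nonempty finite set $A\subset\cG$ has a $\poly$-derived set that is $2^\poly$-thin.
\end{lemma}

\begin{proof}
Let $m$ and $D^*$ be as in Lemma \ref{lem-det} below. Put $k=mj+1$, with $j$ to be chosen. Suppose that no $k$-derived set of $A$ is $D^*$-thin. For fixed $|A|$, this is a constructible condition defined over $\overline\QQ$. So we may assume that $A\subset\cG(K)$ for a totally imaginary number field $K$. Let $\Gamma$ be generated by $A$, and put
\[
R_i=\min_{|T|\le i}\ \inf_{c\in X}\ \max_{g\in A_T}\dist(c,gc).
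\]

Let $R>R_{k-1}$. Choose $T$ and $c$ with $|T|\le k-1$ and $\dist(c,gc)\le R$ on $A_T$. Choose $b\in A$ maximizing $\ell(c,bc)$. The set $A_{T\cup\{b\}}$ is $D^*$-dense in the component of one of its elements $a_0$. So
\[
Y=G\cap A_{T\cup\{b\}}\,a_0^{-1}
\]
is $D^*$-dense in $G$, and its elements move $c$ by at most $2R$. Lemma \ref{lem-det} gives $R\ge1/\poly$ and elements $a_1,\dots,a_m\in Y$. In particular, $R_{k-1}>0$.

Put $x=a_0bc$ and $t_i=a_ia_0b\in A$. If $gt_i\in A$ for all $i$, then the choice of $b$ gives
\[
\ell(g^{-1}c,a_ix)=\ell(c,gt_ic)\le\ell(c,bc)\le\ell(c,x)+\sqrt n\,R .
\]
Comparing with \eqref{eq-spread}, we get $\dist(c,gc)\le\poly\cdot R$. Hence $R_m\le\poly\cdot R_{k-1}$, with a factor that does not depend on $j$.

On the other hand, Lemma \ref{lem-contract} below gives $R_{k-1}\le Cj^{-1/4}R_m$. For a suitable $j\le\poly$, these two inequalities contradict $R_{k-1}>0$.
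\end{proof}

\begin{lemma}\label{lem-det}
There are $m\le\poly$ and $D^*\le2^\poly$, depending only on $\fs$, with the following property. Let $Y\subset\Gamma\cap G$ be $D^*$-dense in $G$, and suppose that $\dist(c,ac)\le R$ for all $a\in Y$. Then $R\ge1/\poly$, and there are $a_1,\dots,a_m\in Y$ such that, for all $x,y\in X$,
\begin{equation}\label{eq-spread}
\frac1m\sum_{i=1}^m\ell(y,a_ix)\ \ge\ \ell(c,x)+\frac{\dist(c,y)}{2\sqrt n}-\poly\cdot R .
\end{equation}
\end{lemma}

\begin{proof}
Let $F_j$ be the space of restrictions to $G$ of forms of degree $j$ in the matrix entries, and let $N_j=\dim F_j$. Then $j<N_j\le(j+1)^{n^2}$, and $\bigoplus F_j$ is the homogeneous coordinate ring of the closure $\bar G$ of the image of $G$ in $\mathbb P(M_n)$. Call an entry \emph{long} if its row and its column both belong to long roots. Put $\theta=1/(12n^2)$, and fix $m\le\poly$ with $\theta m\ge N_1$ and $m^{N_1}e^{-2\theta^2m}\le1$.

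\emph{Step 1: a basis of monomials.} The long entries have no common zero on $\bar G$. Otherwise, their zero set would contain a point $Z$ fixed by the maximal torus acting on both sides. Such a matrix $Z$ is supported on one pair of weights $(\alpha,\beta)$. By the Cartan decomposition, $Z=k_1Z_0k_2$, with $k_1,k_2$ in the compact form and $Z_0$ diagonal and nonzero at the highest root of some factor. So the images of $Z$ and of its adjoint contain conjugates of a long root vector. Such a conjugate is neither semisimple nor a short root vector. Hence $\alpha$ and $\beta$ are long roots, a contradiction.

By Noether normalization, every entry is therefore integral, of degree at most $\deg\bar G\le2^{n^2}$, over a polynomial ring generated by combinations of long entries. It follows that each $F_j$ is spanned by monomials having at most $D_0=n^22^{n^2}$ factors that are not long.

Let $\phi$ be the product of the diagonal entries at the highest roots of all simple factors, times one further entry: the one in the row of the lowest root and the column of the highest root of the first factor. It is nonzero on $G$ and has degree $p\le n$. Let $t=2^{(2n)^C}$, with $C$ a large integer. Since $N_j\le(j+1)^{n^2}$, there is a positive multiple $D$ of $pt$ with
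\[
D/t\le\poly,\qquad N_{D-pt}\ge(1-\theta/2)N_D .
\]
Write $N=N_D$. We obtain a basis of $F_D$ consisting of monomials as above, all but at most $\theta N/2$ of which are divisible by $\phi^t$.

Choose $b_1,\dots,b_N\in Y$ so that the determinant $\Delta$ of the values of this basis at the $b_i$ is nonzero, and so that any $N_1$ of the $b_i$ are linearly independent. Each successive choice must avoid a hypersurface of $G$ defined by a polynomial of degree at most $2^\poly$. We take this bound as $D^*$.

\emph{Step 2: the determinant estimate.} A \emph{frame} at $v$ consists of $g_1,g_2\in G(K_v)$ and $\lambda_1,\lambda_2$ such that $g_i$ carries $|\cdot|_{\lambda_i}$ to $c_v$. Given a frame, define the normalized entries of $a$ by
\[
\tilde a_{jl}=|(g_1^{-1}ag_2)_{jl}|_v\,e^{\alpha_j(\lambda_1)-\alpha_l(\lambda_2)} .
\]
Let $\|a\|$ be the operator norm for $c_v$, so that $0\le\log\|a\|\le\dist_v(c,ac)$ for $a\in G(K_v)$. If $v$ is finite or the entry is long, then $\tilde a_{jl}\le\|a\|$. In all cases $\tilde a_{jl}\le\kappa\|a\|$, where $\kappa\le2^\poly$ is the condition number of the Chevalley basis for $|\cdot|$. Thus
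\[
u(a)=-\log\big(\phi(\tilde a)/\|a\|^p\big)\ge0 .
\]
At an infinite place we even have $u(a)\ge\log2$, because $\phi$ contains two long entries of the same column.

Let $u_v$ be the supremum, over all frames at $v$, of the $\lceil\theta N\rceil$-th largest of the numbers $u(b_i)$. Since $G$ has no nontrivial characters, $\Delta$ is unchanged when each $b_i$ is replaced by $g_1^{-1}b_ig_2$. For the same reason, the left weights of the basis monomials sum to zero, and so do the right weights. So each term in the expansion of $\Delta$ can be estimated with normalized entries. In each term, at least $\theta N/2$ of any given $\lceil\theta N\rceil$ points receive a monomial divisible by $\phi^t$. Hence
\[
\log|\Delta|_v\le 1_{v\mid\infty}\,N(\log N+D_0\log\kappa)+D\sum_i\log\|b_i\|-\tfrac12\theta Nt\,u_v .
\]
By \eqref{eq-product} and the size of $t$,
\[
\log2\le\sum_vw_vu_v\le\frac2{\theta t}\big(\log N+D_0\log\kappa+DR\big)\le\frac12+\poly\cdot R .
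\]
Therefore $R\ge1/\poly$, and $\sum w_vu_v\le\poly\cdot R$.

\emph{Step 3: selecting $m$ of the points.} A \emph{test} at $v$ is a function $\tau(a)=\tilde a_{jj}$, for some frame, where $\alpha_j$ is the highest root of a factor. It is a multiple of the absolute value of a linear form, and $u(a)\ge-\log\tau(a)$.

Let $I$ be a set of $N_1$ of the points $b_i$. Let $h_v(I)$ be the supremum of $0$ and of all $h$ such that some test is at most $e^{-h}$ on $I$. Fix a basis of $F_1$ consisting of entries and including the diagonal entries at the highest roots, and let $\Delta_I\neq0$ be its determinant on $I$. As in Step 2,
\[
\log|\Delta_I|_v\le1_{v\mid\infty}\,N_1\log(N_1\kappa)+\sum_{a\in I}\log\|a\|-h_v(I).
\]
So $\sum w_vh_v(I)\le\poly\cdot R$. The \emph{hull} of $I$ at $v$ is the set of linear combinations of $I$ whose coefficients have absolute value at most $1$.

Draw $a_1,\dots,a_m$ independently and uniformly from the $b_i$. Call a set $I$ of $N_1$ distinct draws \emph{unlucky} at $v$ if its hull contains fewer than $\theta N$ of the $b_i$, but more than $2\theta m$ of the other draws. Given the draws in $I$, this has probability at most $e^{-2\theta^2m}$, by Hoeffding's inequality. Put
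\[
u'_v=u_v+1_{v\mid\infty}\log N_1+\sum_{I\text{ unlucky at }v}h_v(I).
\]
By the choice of $m$, the expectation of $\sum w_vu'_v$ is at most $\poly\cdot R$. Since $N>t\ge m^2$, we can fix an outcome in which the draws are distinct and $\sum w_vu'_v\le\poly\cdot R$.

We claim that each test at $v$ is smaller than $e^{-u'_v}$ on at most $3\theta m$ draws. Indeed, suppose that $\tau\le e^{-h}$ on more than $3\theta m$ draws. Among them, choose $I$ maximizing $|\Delta_I|_v$. By Cramer's rule, they all lie in the hull of $I$. If $I$ is unlucky, then $h\le h_v(I)$. If not, the hull contains at least $\theta N$ of the $b_i$, and so $h\le u_v+1_{v\mid\infty}\log N_1$. In both cases $h\le u'_v$.

\emph{Step 4: conclusion.} Fix $x,y$ and $v$. Choose a frame for which $g_1^{-1}y_v=|\cdot|_{\lambda_1+\xi_1}$ and $g_2^{-1}x_v=|\cdot|_{\lambda_2-\xi_2}$, with $\xi_1,\xi_2$ dominant. Evaluating on the highest root vector of each factor gives
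\[
\ell_v(y,ax)\ge\ell_v(y,c)+\ell_v(c,x)+\sum_\tau\log\tau(a),
\]
where $\tau$ runs over the at most $n$ tests of this frame. For all but $3n\theta m$ of the draws, the last sum is at least $-nu'_v$. For the remaining draws, the triangle inequality gives
\[
\ell_v(y,ax)\ge\ell_v(c,x)-\sqrt n\,\big(\dist_v(c,y)+\dist_v(c,ac)\big).
\]
Since $(1-3n\theta)/\sqrt n-3n\theta\sqrt n\ge1/(2\sqrt n)$, averaging over the draws and summing over $v$ yields \eqref{eq-spread}.
\end{proof}

The last lemma is an analogue of the core-sets of \cite{BC}. The metric of $X$ is not uniformly convex, so we first select a scale at each place.

\begin{lemma}\label{lem-contract}
Let $Y\subset\Gamma$ be finite and nonempty, let $R>0$, and suppose that $\dist(o,bo)\le R$ for all $b\in Y$. For every $j\ge256$, there are a $j$-derived set of $Y$ and a point $c\in X$ that each of its elements moves by at most $Cj^{-1/4}R$.
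\end{lemma}

\begin{proof}
For a probability measure $\nu$ on $Y$, put
\[
\sigma_v=\frac R{\sum_{v'}w_{v'}}+\sum_b\nu(b)\dist_v(o,bo),\qquad
\psi_v(y,b)=\sqrt{\sigma_v^2+\dist_v(y,bo)^2}.
\]
Then $\sum w_v\sigma_v\le2R$, and $\psi_v$ is $1$-Lipschitz in $y$. Let $\alpha,\beta,\gamma$ be its values at the two ends and the midpoint of a segment of length $\delta$. We have
\begin{equation}\label{eq-mid}
\frac{\alpha+\beta}2-\gamma\ge\frac{\delta^2\sigma_v^2}{(\alpha+\beta)^3}.
\end{equation}
To see this, let $a,a'$ be the distances from the ends to $bo$. Then $|\alpha-\beta|\le\delta(a+a')/(\alpha+\beta)$ and $(\alpha+\beta)^2\ge(a+a')^2+4\sigma_v^2$. The CAT(0) inequality now gives
\[
(\alpha+\beta)^2-4\gamma^2\ge\delta^2-(\alpha-\beta)^2\ge4\delta^2\sigma_v^2/(\alpha+\beta)^2,
\]
which implies \eqref{eq-mid}.

Hence $f_v(y)=\sum_b\nu(b)\psi_v(y,b)$ has a unique minimizer $c_v$, which depends continuously on $\nu$. By Kakutani's fixed point theorem, we may choose $\nu$ supported on the maximizers of $b\mapsto\sum_vw_v\psi_v(c_v,b)$. Draw $t_1,\dots,t_j$ independently from $\nu$, and put $\hat f_v(y)=\frac1j\sum_i\psi_v(y,t_i)$. If $gt_i\in Y$ for all $i$, then
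\[
\sum_vw_v\big(\hat f_v(g^{-1}c_v)-\hat f_v(c_v)\big)\le0 .
\]
So it suffices to find random variables $\epsilon_v$ with $\mathbb E\epsilon_v\le C\sigma_vj^{-1/2}$ and
\begin{equation}\label{eq-growth}
\hat f_v(y)-\hat f_v(c_v)\ge j^{-1/4}\dist_v(c_v,y)-\epsilon_v\qquad\text{for all }y\in X_v .
\end{equation}
Drop $v$, rescale so that $\sigma=1$, and write $\delta=\dist(c,y)$. Note that $f(c)\le f(o)\le2$.

We use proximal steps, as in \cite{Bac}. Put $y_0=c$, and let $y_i$ minimize $\psi(\cdot,t_i)+\frac{\sqrt j}2\dist(y_{i-1},\cdot)^2$. Strong convexity and the Lipschitz bound give, for all $y$,
\[
\psi(y,t_i)\ge\psi(y_{i-1},t_i)-\frac1{2\sqrt j}+\frac{\sqrt j}2\big(\dist(y_i,y)^2-\dist(y_{i-1},y)^2\big).
\]
Summing, we get $\hat f(y)\ge\frac1j\sum_i\psi(y_{i-1},t_i)-(1+\delta^2)/(2\sqrt j)$. Since $t_i$ is independent of $y_{i-1}$, we have $\mathbb E\psi(y_{i-1},t_i)\ge f(c)=\mathbb E\hat f(c)$. Hence $Z=\sup_{\delta\le50}(\hat f(c)-\hat f(y))$ satisfies $\mathbb EZ\le Cj^{-1/2}$.

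Let $E$ be the event that $\psi(c,t_i)>16$ for more than a quarter of the indices. Each index has this property with probability at most $1/8$. By Chebyshev's inequality, $E$ has probability at most $C/j$, even conditionally on one draw. So $\mathbb E(1_E\hat f(c))\le C/j$.

On $E$, we use the bound $\hat f(y)-\hat f(c)\ge\delta-2\hat f(c)$. Off $E$, if $\delta\ge100$, we have $\hat f(y)-\hat f(c)\ge\frac34(\delta-32)-\frac14\delta\ge\delta/4$. Off $E$, if $\delta\le100$, then \eqref{eq-mid} gives
\[
\hat f(y)-\hat f(c)\ge\delta^2/132^3-2Z\ge j^{-1/4}\delta-Cj^{-1/2}-2Z .
\]
Thus \eqref{eq-growth} holds with $\epsilon=Cj^{-1/2}+2Z+2\cdot1_E\hat f(c)$.
\end{proof}

\section{The Case of a Finite Group}\label{sec-finite}

In this section, $\poly$ denotes a quantity bounded by $(2n+\log s)^C$. Characters are written additively. For a finite abelian group $B$, we write $B=B_2\times B_\odd$, where $B_2$ is the Sylow $2$-subgroup.

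\begin{proposition}\label{prop-finite}
Let $H$ be a finite group with an abelian normal subgroup $B$, whose character group $\hat B$ is generated by a set of at most $n$ characters permuted by $H$. Let $v=(v_a)$ be a nonzero finite family of functions $H\to\{0,1\}$, all supported in the same $s$ cosets of $B$. Let $v'=(v'_a)$ be a family of real functions on $H$. Assume that the correlations
\[
\sum_{h\in H}v_{a_1}(hh_1)\cdots v_{a_j}(hh_j)
\]
are the same for $v$ and $v'$ for all $j\le(2n+\log s)^C$, where $C$ is a sufficiently large absolute constant.

Then there is $h_0\in H$ with $v'_a(h)=v_a(h_0h)$ for all $a$ and $h$.
\end{proposition}

\begin{proof}
Let $p_h$ be the vector $(v_a(hg))_{a,g}$, and define $p'_h$ likewise. We call the functions $h\mapsto v_a(hg)$ \emph{coordinates}. Let $R_j$ be the space of functions on $H$ that are rational polynomials of degree at most $j$ in the coordinates. Let $\bar R_j$ consist of the reductions modulo $2$ of its integer-valued elements. Both spaces are stable under right translation by $H$, and all periodicity below refers to right translation. Recall that reducing the integer-valued elements of a rational space of functions preserves its dimension.

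Let $E_j\subset\hat B$ be the set of characters occurring in $R_j|_B$. Then $E_i+E_j\subset E_{i+j}$. By Galois conjugation, if $\chi\in E_j$, then $E_j$ contains every generator of $\langle\chi\rangle$. By the Chinese remainder theorem, every element of a finite cyclic group is a sum of two or three generators. Hence
\begin{equation}\label{eq-cyclic}
\chi\in E_j\ \Longrightarrow\ \langle\chi\rangle\subset E_{3j}.
\end{equation}
By Burnside's basis theorem, the $2$-group $\langle E_1\rangle_2$ is generated by the $2$-parts of at most $n$ elements of $E_1$. So it lies in $E_{3n}$.

For a Galois orbit $\cO$ of characters of $B_\odd$, let $\Pi_\cO\in\QQ[B_\odd]$ be the corresponding idempotent. These idempotents sum to $1$. They have odd denominators, so they act on $\bar R_j$.

\emph{Step 1. Let $j\le\poly$ and $\psi\in\bar R_j$. Fix $\cO$ and a coset of $B$. Then there is a subgroup $K\subset B$ such that $\Pi_\cO\psi$ is $K$-periodic on this coset, and every $K$-periodic $\FF_2$-valued function on the coset is the restriction of an element of $\bar R_\poly$.}

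By translation, we may assume that the coset is $B$. We may also assume that $\Pi_\cO\psi|_B\ne0$. Then $\Lambda_0=\langle\cO\rangle+\langle E_1\rangle_2$ lies in $E_{k_0}$, where $k_0=3j+3n$. The function $\Pi_\cO\psi|_B$ is periodic under the annihilator $\Lambda_0^\perp$. Summing a suitable coordinate over its $B$-translates gives a $B$-periodic function $\Phi\in R_1$ that is positive on $B$ and supported on at most $s$ cosets.

Suppose that $E_k$ has density at least $\delta$ in a subgroup $\Lambda\subset\hat B$. The products of $\Phi$ with the $\Lambda^\perp$-periodic elements of $R_k$ form a space of dimension at least $\delta|\Lambda|$, supported on $s$ cosets. Its reduction modulo $2$ therefore has dimension at least $\delta|\Lambda|/s$ on one of these cosets. Translate that coset to $B$. We obtain $h\in H$ and at least $\delta|\Lambda|/s$ integer-valued $(h\Lambda)^\perp$-periodic elements of $R_{k+1}$ whose restrictions to $B$ are independent modulo $2$. They are also independent over $\QQ$. So $E_{k+1}$ has density at least $\delta/s$ in $h\Lambda$, and $E_{k+1+k_0}$ has density at least $\delta/s$ in $h\Lambda+\Lambda_0$.

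Iterate this, starting from $\Lambda=\Lambda_0$, and stop as soon as $h\Lambda\supset\Lambda_0$. To bound the number of steps, let $P_h\in M_n(\ZZ)$ be the permutation matrix of $h$ on the generators of $\hat B$. At each stage $\Lambda=L\Lambda_0$, where the lattice $L\subset M_n(\ZZ)$ starts as $\ZZ I$ and is replaced at each step by $P_hL+\ZZ I$. We certainly stop if $I\in P_hL$. Otherwise, either the rank of $L$ increases and its covolume grows by a factor at most $\sqrt n$, or its covolume is at least halved. Covolumes of integer lattices are at least $1$, so we stop within $n^2(1+\log_2n)$ steps.

We now have a subgroup $K_0\subset\Lambda_0^\perp$ and $j\le k\le\poly$ such that the $K_0$-periodic part $W$ of $\bar R_k|_B$ has dimension at least $2^{-\poly}|B/K_0|$. It contains $1$ and $\Pi_\cO\psi|_B$. Step 1 follows from Lemma \ref{lem-dense} below, applied on $B/K_0$.

\emph{Step 2. If $p_{h_2}\ne p_{h_1b}$ for all $b\in B$, then some $B_\odd$-periodic element of $\bar R_\poly$ vanishes on $h_1B$ but not identically on $h_2B$.}

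Apply Step 1 to all coordinates and all $\cO$, on the coset $h_1B$. This gives subgroups $K_i$ and a degree $k\le\poly$. Suppose that every element of $\bar R_{(n+1)k}$ vanishing on $h_1B$ vanishes at $h_2$. Then evaluation at $h_2$ defines a functional as in Lemma \ref{lem-helly} below. So all coordinates agree modulo $2$ at $h_2$ and at some $h_1b$. Since they are $\{0,1\}$-valued, $p_{h_2}=p_{h_1b}$, a contradiction.

Hence some $\psi\in\bar R_{(n+1)k}$ vanishes on $h_1B$ but not at $h_2$. Choose $\cO$ with $\Pi_\cO\psi(h_2)=1$. Apply Step 1 to $\psi$ on $h_2B$, and let $\xi\in\bar R_\poly$ restrict there to the indicator of $h_2K$. The sum of the $B_\odd$-translates of $\xi\,\Pi_\cO\psi$ vanishes on $h_1B$. Its value at $h_2$ is $|K\cap B_\odd|$, which is odd.

\emph{Step 3. Some polynomial $P$ of degree $\poly$ equals $1$ on $\{p_b: b\in B_\odd\}$ and $0$ at all other vectors $p_h$.}

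Dividing $\Phi$ by a power of $2$ gives a nonzero $B$-periodic element $e\in\bar R_1$, supported on at most $s$ cosets. Suppose that its support contains $h_1,h_2$ as in Step 2, and let $\psi$ be the function found there. The $2$-group $B_2$ has a nonzero fixed vector $e'$ in the $\FF_2$-span of the $B_2$-translates of $e\psi$. Then $e'$ and $e-e'$ are nonzero and $B$-periodic, and their supports partition that of $e$. Replace $e$ by the one with the smaller support. This adds $\poly$ to the degree, and can happen at most $\log_2s$ times. After a translation, we find that $\bar R_\poly$ contains the indicator $e$ of the set of those $h$ with $p_h\in\{p_b:b\in B\}$.

Consider the subgroups $K_i$ of Step 2 for $h_1=1$. All coordinates are periodic on $B$ under $\bigcap K_i$. As in the proof of Lemma \ref{lem-helly}, the $2$-part of $\bigcap K_i$ is the intersection of the $2$-parts of at most $n$ of the $K_i$. Multiply $e$ by elements of $\bar R_\poly$ that restrict on $B$ to the indicators of the corresponding groups $K_iB_\odd$. Viewed as a function of $p_h$, the product is the indicator of the orbit $\{p_b:b\in B_\odd\}$.

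Lift this product to $R_\poly$ and sum its $B_\odd$-translates. The $H$-translates of the result are integer-valued functions on the set of all $B_\odd$-orbits, and they reduce modulo $2$ to the indicators of the individual orbits. So they span all rational functions on this set. This gives $P$.

\emph{Step 4: conclusion.} By hypothesis, $\sum_hF(p_h)=\sum_hF(p'_h)$ for all polynomials $F$ of degree at most $2\deg P+6(n+1)$. Taking $F=P^2$, we find $h$ with $P(p'_h)\ne0$. Let $Q$ have degree at most $3(n+1)$ and vanish on $\{p_b:b\in B\}$. Taking $F=P^2Q^2$ shows that $Q(p'_h)=0$. So evaluation at $p'_h$ defines a functional on the real span of $R_{3(n+1)}|_B$.

By \eqref{eq-cyclic}, the real span of $R_3|_B$ contains all $\ker\chi$-periodic functions for each $\chi\in E_1$. On $B$, every coordinate is a sum of such functions. Lemma \ref{lem-helly} gives $p'_h=p_b$ for some $b\in B$. We take $h_0=bh^{-1}$.
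\end{proof}

The next lemma is a form of the Helly property of cosets in abelian groups; compare \cite{Dom,Peb}.

\begin{lemma}\label{lem-helly}
Let $K_i$ be subgroups of a finite abelian group $B$ with at most $n$ generators. Over any field, let $U$ be spanned by the functions on $B$ that are periodic under some $K_i$. Let $\lambda$ be a linear functional on the span of the products of $n+1$ elements of $U$, with $\lambda(1)=1$ and $\lambda(u_0\cdots u_n)=\lambda(u_0)\cdots\lambda(u_n)$. Then $\lambda|_U$ is evaluation at a point of $B$.
\end{lemma}

\begin{proof}
On the algebra of $K_i$-periodic functions, $\lambda$ is evaluation at a coset $b_iK_i$. Any $n+1$ of these cosets meet, since $\lambda$ takes the value $1$ on the product of their indicators. We must show that they all meet, and may do so in each Sylow subgroup separately. In a $p$-group, Burnside's basis theorem applied to $\sum K_i^\perp$ shows that at most $n$ of the $K_i$ already intersect in $K=\bigcap K_i$. The corresponding cosets intersect in a coset of $K$. It meets every $b_iK_i$, and is therefore contained in every $b_iK_i$.
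\end{proof}

\begin{lemma}\label{lem-dense}
Let $B$ be a finite abelian group with at most $n$ generators. Let $W$ be a translation-invariant space of functions $B\to\FF_2$ that contains $1$ and has dimension at least $|B|/S$, where $2\le S\le2^\poly$. Let $K$ be the group of common periods of $W$. Then the products of $\poly$ elements of $W$ span all $K$-periodic functions.
\end{lemma}

\begin{proof}
Write $W^j$ for the span of the $j$-fold products. It suffices to find a nonzero function in $W^\poly$ whose support has size at most $2^\poly$. Indeed, as long as the support is not a single coset of $K$, multiplication by a suitable $w$ or $1+w$, with $w\in W$, at least halves it and leaves it nonempty. To find such a function, we may extend scalars to $\overline\FF_2$.

Then $W=\bigoplus_\chi W_\chi\otimes\chi$, where $\chi$ runs over the character group $\Lambda$ of $B_\odd$ and $W_\chi$ is an invariant space of functions on $B_2$. Let $E$ be the set of $\chi$ with $\dim W_\chi\ge|B_2|/(2S)$. It has density at least $1/(2S)$ in $\Lambda$, and the Frobenius automorphism shows that it is invariant under $\chi\mapsto2\chi$.

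Write $B_2$ as a product of at most $n$ cyclic groups $\langle g_i\rangle$ of orders $q_i$. Its group algebra is $\overline\FF_2[t_i]/(t_i^{q_i})$, where $t_i=g_i-1$. Let $Q$ be the least power of $2$ with $Q\ge2nS$, and put $r_i=\max(1,q_i/Q)$. For $\chi\in E$, we claim that the ideal $W_\chi^\perp$ lies in the ideal generated by the $t_i^{r_i}$. If not, take a monomial order refining the weight $\sum u_i/q_i$ of $t^u$. Some element of $W_\chi^\perp$ has lowest monomial $t^u$ of weight less than $n/Q$. Its monomial multiples show that
\[
\dim W_\chi^\perp\ge\prod(q_i-u_i)>|B_2|(1-n/Q),
\]
contrary to $\chi\in E$. Since $t_i^{r_i}=g_i^{r_i}-1$, the claim shows that $W_\chi$ contains the indicator of the group $K_2$ generated by the $g_i^{r_i}$. This group has order at most $Q^n$.

Let $\mu$ be the uniform probability measure on $E$, and let $\Omega=\{\gamma:|\hat\mu(\gamma)|\ge1/2\}$ be its large spectrum. By Chang's lemma \cite{Ch}, any subset of $\Omega$ with distinct subset sums has at most $l=O(\log S)$ elements. The set $\Omega$ is invariant under doubling. Considering $\gamma,2\gamma,\dots,2^l\gamma$, we see that each $\gamma\in\Omega$ has order at most $2^{l+1}$. A maximal subset with distinct subset sums generates $\langle\Omega\rangle$. So $\Lambda'=\Omega^\perp$ has index at most $2^{l(l+1)}$ in $\Lambda$.

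By Parseval's identity, $\sum_{\gamma\notin\Omega}|\hat\mu(\gamma)|^j\le2^{3-j}S<1$ for some $j=O(\log S)$. The part of the Fourier series of $|\Lambda|\mu^{*j}$ indexed by $\langle\Omega\rangle$ is constant on cosets of $\Lambda'$ and has mean $1$. Hence $\mu^{*j}$ is positive on a whole coset of $\Lambda'$. For each $\chi$ in this coset, $W^j$ contains $1_{K_2}\otimes\chi$. The sum of these functions is nonzero, and its support has size $|K_2|\,[\Lambda:\Lambda']\le2^\poly$.
\end{proof}

\end{document}
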